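# Provably Efficient Learning of Two-Player Zero-Sum Markov Games with Function Approximation for Policies Only

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-based methods for large zero-sum Markov games parameterize only the two policies. Their guarantees nevertheless assume that the value or advantage functions met during training can be fitted. We show when this assumption can be dropped. Suppose that uniform concentrability holds and that the simulator can return to states it has visited. Given any policy class $\Pi$ containing a Nash equilibrium, our algorithm finds an $\epsilon$-equilibrium against unrestricted opponents. Its sample complexity is polynomial in $\log|\Pi|$, the horizon, the number of actions, the concentrability coefficient and $1/\epsilon$. It needs no value class, completeness, regularization or latent structure. We also prove that returning to visited states is necessary. Without it, one player needs exponentially many samples in the effective horizon, and two players admit no bound independent of the number of states.

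## 1 Introduction

Two-player zero-sum Markov games (Shapley, 1953) are the standard model of sequential competition. When the state space is large, a common approach is to fix a parametric family of policies and search it by simulation. The appeal is that a good policy can be much simpler than its value function.

Zhao, Tian, Lee and Du (2022) gave the first sample complexity bound for policy optimization with function approximation in these games. Their algorithm stores only policies, unlike the value-based scheme of Perolat et al. (2015). Their bound, however, contains the error of regressing each iterate's advantage function on the score function of the policy. Requiring this error to be small is an assumption about values, and it can fail even when the class contains an exact equilibrium. The single-agent theory has the same feature. This leaves a basic question open:

> *If a policy class contains a Nash equilibrium and the restart distribution has good coverage, can an approximate equilibrium be found from polynomially many samples?*

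The answer depends on whether the simulator can return to a state it has already visited.

**Our contributions.**

1. **A polynomial bound from the policy class alone.** When states can be revisited, we give an algorithm whose only approximation term is the smallest Nash gap attained in the class (Theorem 2). The same samples estimate the value of every pair in the class. With one player, this gives agnostic policy search under uniform concentrability, with no structural assumption on the MDP.
2. **An exponential lower bound without revisits.** With the episodic oracle of Zhao et al. (2022), every algorithm needs $A^{\Omega(1/(1-\gamma))}$ samples, where $A$ is the number of actions and $\gamma$ the discount factor (Theorem 3). This holds with one player, an optimal policy in the class, and all of their concentrability coefficients at most $4$. For horizon $H$, the corresponding complexity is $2^{\Theta(\sqrt H)}$ (Theorem 5). This settles a case left open by Krishnamurthy, Li and Sekhari (2025).
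3. **A further obstacle in games.** With simultaneous moves, the episodic oracle needs $\Omega(\sqrt{|\mathcal S|})$ samples, even for $\gamma=1/2$ and a class of two pairs (Theorem 4).

The algorithm keeps a short list of pairs from the class, called the *league*. Their values can be measured by rollouts at any visited state, and serve as features for evaluating all other pairs. A pair that fails a Bellman residual test with these features joins the league. Uniform concentrability bounds the Hilbert–Schmidt norm of the transition operator, which limits how often this can happen.

Section 4 presents the idea with exact expectations. Section 5 gives the sample-based algorithm, and Section 6 the lower bounds. Our upper bounds concern samples only: the algorithms search the class exhaustively.

## 2 Related Work

Value-based analyses use concentrability to propagate Bellman errors, in MDPs (Munos, 2003) and in games (Perolat et al., 2015). Cui and Du (2022) studied the coverage needed in offline tabular games. For one player, realizability of $Q^*$ suffices under a uniform concentrability condition (Xie and Jiang, 2021), and under coverability if states can be revisited (Mhammedi et al., 2024). Theorem 2 is a counterpart of these results for policies.

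Policy-based guarantees usually need more than a good policy in the class. Conservative policy iteration (Kakade and Langford, 2002) and policy search by dynamic programming (PSDP; Bagnell et al., 2003) need approximate closure under greedy improvement. Natural policy gradient needs compatible function approximation (Agarwal et al., 2020; Zhao et al., 2022). Sherman et al. (2025) replace compatibility by gradient dominance, and Li et al. (2026) pair a parametric actor with a critic. The independent policy gradient analysis of Daskalakis et al. (2020) is tabular.

With only a policy class, trajectory trees and importance sampling cost exponentially many samples in the horizon (Kearns et al., 1999). Without resets, exponential lower bounds hold even in low-rank MDPs (Sekhari et al., 2021).

The closest work is Krishnamurthy et al. (2025), on finite-horizon MDPs. They show that revisits alone do not suffice, and that restarts alone do not suffice for non-realizable classes. With both, they obtain a polynomial bound for *Block MDPs* under uniform concentrability, with a dependence on the number of latent states. Our upper bound needs no latent states, and it certifies equilibria against opponents outside the class. Our one-player lower bounds start from their combination lock with a cancelling distractor. The new step is to make the hidden policy optimal at every state without revealing it.

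Several ingredients have precedents. Values of policies were used as features by Bellemare et al. (2019) and as tests by Krishnamurthy et al. (2025). Growing a basis from the solutions with large residual is the greedy reduced basis method (Binev et al., 2011). Our counting argument uses the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011). Amortila et al. (2024) observed that bounded transition densities imply approximately low rank.

## 3 Preliminaries

### 3.1 Two-Player Zero-Sum Markov Games

A game has a finite but arbitrarily large state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, and a discount factor $\gamma\in[0,1)$. We write $z=(a,b)$ for a joint action, $P(s'|s,z)$ for the transitions, and $r(s,z)\in[0,1]$ for the reward.

A *pair* $\pi=(x,f)$ consists of stationary policies for the max and min players. Its state transition matrix is $P_\pi$. For a function $q(s,a,b)$, the expressions $q(s,\pi)$, $q(s,a,f)$ and $q(s,x,b)$ denote averages over the indicated policies.

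We normalize values to lie in $[0,1]$:

$$
V^\pi(s)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,z_t)\,\Big|\,s_0=s\Big],\qquad
y^\pi(s,z)=\sum_{s'}P(s'|s,z)V^\pi(s').
$$

Thus $Q^\pi=(1-\gamma)r+\gamma y^\pi$. For a state distribution $\mu$, the *Nash gap* is

$$
\mathrm{Gap}_\mu(x,f)=\max_{x'}V^{x',f}(\mu)-\min_{f'}V^{x,f'}(\mu),
$$

where $x'$ and $f'$ range over all policies. As in Zhao et al. (2022), $\rho$ is the distribution used to measure performance, and $\sigma$ is a training distribution with full support. Their one-sided error $V^*(\rho)-\min_fV^{x,f}(\rho)$ is at most $\mathrm{Gap}_\rho(x,f)$.

**Episodic Sampling Oracle.** The learner may restart from $\sigma$ or $\rho$ at any time. In between, it chooses joint actions and observes rewards and next states. This includes the oracle of Zhao et al. (2022).

**Revisiting Oracle.** In addition, the learner may continue from any state it has already observed.

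One *sample* is one restart or one transition.

### 3.2 Function Approximation

The learner is given a finite class $\Pi$ of pairs and no other function class. Corollary 1 treats log-linear policies by discretization.

**Definition 1 (Approximation Error).** $\epsilon_\Pi=\min_{\pi\in\Pi}\mathrm{Gap}_\sigma(\pi)$.

In particular, $\epsilon_\Pi=0$ if some pair in $\Pi$ is a Nash equilibrium from every state.

### 3.3 Problem-Dependent Quantities

**Definition 2 (Concentrability Coefficients).** For $j\ge0$, let $c_{\mu,\sigma}(j)=\sup_{\pi_1,\dots,\pi_j}\|\mu P_{\pi_1}\cdots P_{\pi_j}/\sigma\|_\infty$. Define

$$
C=\max\Big\{c_{\sigma,\sigma}(1),\ \max_{\mu\in\{\rho,\sigma\}}(1-\gamma)\sum_{j\ge0}\gamma^jc_{\mu,\sigma}(j)\Big\},
\qquad
C_\infty=\max\Big\{\Big\|\frac\rho\sigma\Big\|_\infty,\ \max_{s,z}\Big\|\frac{P(\cdot|s,z)}{\sigma}\Big\|_\infty\Big\}.
$$

The series in $C$ are the coefficients $\mathcal C^{0,1,0}_{\mu,\sigma}$ of Zhao et al. (2022). The quantity $C_\infty$ is the classical *uniform* coefficient (Munos, 2003), also called pushforward concentrability.

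**Definition 3 (Mean Transition Density).** With $\nu=\sigma\times\mathrm{Unif}(\mathcal A^2)$, let

$$
\chi=\mathbb E_{(s,z)\sim\nu}\sum_{s'}\frac{P(s'|s,z)^2}{\sigma(s')}.
$$

Our bounds depend on $C$ and $\chi$. Lemma 1 shows that

$$
C\le C_\infty,\qquad \chi\le\min\{C_\infty,\ C\cdot\operatorname{rank}P\}. \tag{1}
$$

So uniform concentrability alone controls both. For a low-rank game, $C$ and the rank control both, and the learner needs no knowledge of the factorization. We write $\|\cdot\|_\sigma$ and $\|\cdot\|_\nu$ for the $L_2$ norms.

## 4 Warm-up: Population Algorithm

A *critic* is a function $h:\mathcal S\times\mathcal A^2\to[0,1]$, viewed as a guess for $y^\pi$. Put $q_h=(1-\gamma)r+\gamma h$. For $\pi=(x,f)$, define

$$
\begin{aligned}
R(\pi,h)&=\mathbb E_{s\sim\sigma}\max_z\Big|h(s,z)-\sum_{s'}P(s'|s,z)\,q_h(s',\pi)\Big|,\\
G(\pi,h)&=\mathbb E_{s\sim\sigma}\Big[\max_aq_h(s,a,f)-\min_bq_h(s,x,b)\Big],\\
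J(\pi,h)&=\mathbb E_{s\sim\rho}\,q_h(s,\pi).
\end{aligned}
$$

These are the Bellman residual, the average gap in the state-wise matrix games, and the predicted value.

A league $\pi_1,\dots,\pi_k\in\Pi$ supplies the critics

$$
h_w=\operatorname{clip}_{[0,1]}\Big(\sum_{i\le k}w_i\,y^{\pi_i}\Big),\qquad \|w\|_2\le1.
$$

The empty league supplies the zero critic.

> **Algorithm 1: Population League Search** (tolerance $\zeta>0$)
>
> Start with the empty league.
>
> **Evaluation Step.** For each $\pi\in\Pi$, let $w_\pi$ minimize $R(\pi,h_w)$. If $R(\pi,h_{w_\pi})>\zeta$ for some $\pi$, append one such $\pi$ to the league and repeat this step.
>
> **Greedy Step.** Return a pair $\hat\pi\in\Pi$ minimizing $G(\pi,h_{w_\pi})$.

**Theorem 1.** *Algorithm 1 stops with at most $12A^2C\chi/\zeta^2$ pairs in the league, and*

$$
\mathrm{Gap}_\rho(\hat\pi)\le\frac{C}{1-\gamma}\,\epsilon_\Pi+\frac{4C^2\zeta}{(1-\gamma)^2}.
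$$

The size of the league depends on neither $|\mathcal S|$ nor $|\Pi|$. Both outcomes of the residual test are useful. A small residual certifies that the critic is accurate for $\pi$. A large residual shows that $y^\pi$ is far from all current critics, although $\pi$ has never been run.

The Greedy Step is taken only once, after every pair has an accurate critic. No pair has to be greedy for the values of a different pair, which is why the class needs no closure property. The proof is in Appendix B.

## 5 Online Algorithm with Function Approximation

We now estimate $R$, $G$ and $J$ with the revisiting oracle.

A *rollout* of $\pi$ at $(s,z)$ returns to $s$, plays $z$, and then follows $\pi$. At each step under $\pi$, it stops with probability $1-\gamma$ and reports that step's reward. The report lies in $[0,1]$ and has mean $y^\pi(s,z)$. League members belong to $\Pi$, so a rollout never calls another rollout.

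> **Algorithm 2: Online League Search** (parameters $\zeta,K,m,n$)
>
> **Sampling.** Draw roots $s_1,\dots,s_n\sim\sigma$ and $\tilde s_1,\dots,\tilde s_n\sim\rho$. For every $j$ and $z$, draw children $s_{jz1},\dots,s_{jzm}\sim P(\cdot|s_j,z)$. Treat the roots and children as distinct *nodes*, even if states repeat. At each node, observe the reward of every joint action. Start with the empty league.
>
> **Evaluation Step.** For each $\pi\in\Pi$, let $w_\pi$ minimize $\hat R(\pi,w)$ over $\|w\|_2\le1$. If the league has fewer than $K$ members and some $\pi$ has $\hat R(\pi,w_\pi)>2\zeta$:
>
> 1. Append one such pair as the next member $\pi_i$.
> 2. At every node $s$ and for every $z$, let $\hat y_i(s,z)$ be the average of $m$ new rollouts of $\pi_i$.
> 3. Repeat the Evaluation Step.
>
> **Greedy Step.** Return a pair $\hat\pi$ minimizing $\hat G(\pi,w_\pi)$, and the estimates $\hat V^\pi=\hat J(\pi,w_\pi)$.

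Here $\hat h_w=\operatorname{clip}_{[0,1]}(\sum_iw_i\hat y_i)$, $\hat q_w=(1-\gamma)r+\gamma\hat h_w$, and

$$
\begin{aligned}
\hat R(\pi,w)&=\frac1n\sum_j\max_z\Big|\hat h_w(s_j,z)-\frac1m\sum_l\hat q_w(s_{jzl},\pi)\Big|,\\
\hat G(\pi,w)&=\frac1n\sum_j\Big[\max_a\hat q_w(s_j,a,f)-\min_b\hat q_w(s_j,x,b)\Big],\\
\hat J(\pi,w)&=\frac1n\sum_j\hat q_w(\tilde s_j,\pi).
\end{aligned}
$$

The following is our main result.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$, and set*

$$
\zeta=\frac{\epsilon(1-\gamma)^2}{14C^2},\qquad
K=\Big\lceil\frac{12A^2C\chi}{\zeta^2}\Big\rceil,\qquad
m=\Big\lceil\frac{72\log(2A^2)}{\zeta^2}\Big\rceil,
$$

$$
n=\Big\lceil\frac5{\zeta^2}\Big((K+1)\log\frac{72K|\Pi|}{\zeta}+\log\frac1\delta\Big)\Big\rceil.
$$

*The expected number of samples used by Algorithm 2 is*

$$
\widetilde O\Big(\frac{A^8C^2\chi^2}{(1-\gamma)\,\zeta^{10}}\,\log\frac{2|\Pi|}{\delta}\Big).
$$

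*With probability at least $1-\delta$,*

$$
\mathrm{Gap}_\rho(\hat\pi)\le\frac{C}{1-\gamma}\,\epsilon_\Pi+\epsilon
\qquad\text{and}\qquad
\max_{\pi\in\Pi}\big|\hat V^\pi-V^\pi(\rho)\big|\le\epsilon.
$$

The notation $\widetilde O$ hides logarithms of $A$, $C$, $\chi$ and $1/\zeta$. Upper bounds may be used in place of $C$ and $\chi$. By (1), the sample complexity is polynomial in $A$, $C_\infty$, $1/(1-\gamma)$, $1/\epsilon$ and $\log(|\Pi|/\delta)$.

The second guarantee holds for every class $\Pi$. In an MDP, maximizing $\hat V^\pi$ therefore gives a policy within $2\epsilon$ of the best in the class, whether or not the class contains an optimal policy.

**Corollary 1 (Log-linear policies).** *Let $\Pi$ consist of all pairs of policies proportional to $\exp(\theta^\top\phi_{s,a})$, where $\theta\in\mathbb R^d$, $\|\theta\|_2\le W$ and $\|\phi_{s,a}\|_2\le D$. Define $\epsilon_\Pi$ for this class. On a suitable net, Algorithm 2 achieves $\mathrm{Gap}_\rho(\hat\pi)\le C\epsilon_\Pi/(1-\gamma)+2\epsilon$ with probability $1-\delta$. The sample bound is that of Theorem 2, with $\log|\Pi|$ replaced by*

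$$
2d\log\Big(1+\frac{8CDW}{\epsilon(1-\gamma)^2}\Big).
$$

Compared with Theorem 3 of Zhao et al. (2022), the regression errors and the lower bound on action probabilities are gone. In exchange, we use revisits, the quantity $\chi$, exhaustive search and a larger polynomial. The proofs are in Appendix C.

## 6 Lower Bounds for the Episodic Sampling Oracle

We next show that no algorithm can match Theorem 2 without revisits. The learner knows $\Pi$, $\rho$ and $\sigma$, and may output any policy $\hat x$.

**Theorem 3.** *Let $\gamma\ge0.99$ and $A\ge2$. There is a family of games, in which the min player has no effect, with $\rho=\sigma$ and*

$$
\sup_jc_{\sigma,\sigma}(j)\le4,\qquad C_\infty\le\frac3{1-\gamma},\qquad \log|\Pi|\le\frac{\log A}{1-\gamma},\qquad\epsilon_\Pi=0,
$$

*for which the following holds. Every algorithm taking at most $\frac12A^{1/(4(1-\gamma))}$ samples from the episodic oracle has $\mathbb E[V^*(\rho)-V^{\hat x}(\rho)]\ge1/40$ on some game in the family.*

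The policies in this class are limits of log-linear policies with $O(A/(1-\gamma))$ one-hot features. Hence the regression errors of Zhao et al. (2022) cannot be replaced by $\epsilon_\Pi$ under their oracle.

The game is a cyclic combination lock with a hidden sign. Completing the lock pays a bonus under one sign and a penalty under the other. Restarts draw the sign uniformly, so the two effects cancel. Completing the lock also leads to the start of a new cycle with the good sign. This continuation is worth at least the penalty, so the correct action is optimal at every state. To observe the continuation's value, however, the learner must already know the whole combination.

With one player, importance sampling still gives a bound independent of $|\mathcal S|$ (Kearns et al., 1999). With simultaneous moves, even that fails.

**Theorem 4.** *For every $\gamma\in(0,1)$ and $M\ge1$, there is a family of games with $M+2$ states, $A=2$, $C_\infty\le3$, $|\Pi|=2$ and $\epsilon_\Pi=0$, for which the following holds. Every algorithm taking at most $\sqrt M/4$ samples from the episodic oracle has*

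$$
\mathbb E\big[V^*(\rho)-\min_fV^{\hat x,f}(\rho)\big]\ge\gamma/40
$$

*on some game in the family.*

### 6.1 Extension: Finite Horizon

Consider a layered MDP with horizon $H$ and possibly random rewards whose sum lies in $[0,1]$. The learner may start an episode at any step $t$ from a distribution $\sigma_t$, but cannot revisit states. Performance is measured from $\sigma_1$. Assume that $P_t(\cdot|s,a)\le C_\infty\sigma_{t+1}$, and that $\Pi$ contains a policy that is optimal at every state. This is the realizable $\mu$-reset problem of Krishnamurthy et al. (2025).

**Theorem 5.**

1. *For $A=2$, $C_\infty=4$ and $\log_2|\Pi|\le H$, achieving expected suboptimality below $1/32$ requires $2^{\Omega(\sqrt H)}$ episodes in the worst case.*
2. *An $\epsilon$-optimal policy can be found with probability $1-\delta$ from $A\exp\big(O(\sqrt{H\log A\,\log(2C_\infty)})\big)\,\epsilon^{-2}\log(2|\Pi|/\delta)$ episodes.*

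A finite horizon rules out the cycle. We replace it by about $\sqrt H$ locks in series, each paying half as much as the one before. The proofs for this section are in Appendix D.

## 7 Conclusion

Under uniform concentrability, a policy class containing an equilibrium is enough to solve a zero-sum Markov game from polynomially many samples, provided that states can be revisited. With restarts alone it is not enough, even for one player.

We have not optimized the exponents in Theorem 2. We also leave open whether $\chi$ can be removed when $\epsilon_\Pi=0$, and whether the search over $\Pi$ reduces to a standard supervised learning oracle.

## A Basic Results

Regard $P$ as the operator from $L_2(\sigma)$ to $L_2(\nu)$ given by $(Pv)(s,z)=\sum_{s'}P(s'|s,z)v(s')$.

**Lemma 1 (Coefficients).** *We have $\|P\|_{\mathrm{HS}}^2=\chi$, and (1) holds.*

*Proof.* The functions $\mathbf 1_{s'}/\sqrt{\sigma(s')}$ form an orthonormal basis of $L_2(\sigma)$. The squared norms of their images sum to $\chi$.

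Since $P(s'|s,z)/\sigma(s')\le C_\infty$, we have $\chi\le C_\infty$. After one or more transitions, the state distribution is a mixture of rows of $P$. Together with the case $j=0$, this gives $c_{\mu,\sigma}(j)\le C_\infty$ for $\mu\in\{\rho,\sigma\}$, and so $C\le C_\infty$.

By Jensen's inequality, $\|Pv\|_\nu^2\le\mathbb E_\nu P(v^2)\le c_{\sigma,\sigma}(1)\|v\|_\sigma^2$. Every singular value of $P$ is therefore at most $\sqrt C$, which gives $\chi\le C\operatorname{rank}P$. ∎

We use the performance difference identity

$$
V^{\pi'}-V^\pi=\sum_{j\ge0}\gamma^jP_{\pi'}^j\big(Q^\pi(\cdot,\pi')-V^\pi\big). \tag{2}
$$

It follows by iterating $V^{\pi'}-V^\pi=Q^\pi(\cdot,\pi')-V^\pi+\gamma P_{\pi'}(V^{\pi'}-V^\pi)$. Write $G(\pi)=G(\pi,y^\pi)$.

**Lemma 2 (State-wise gaps and the Nash gap).** *For every pair $\pi$,*

$$
G(\pi)\le\mathrm{Gap}_\sigma(\pi),\qquad \mathrm{Gap}_\rho(\pi)\le\frac{C}{1-\gamma}G(\pi).
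$$

*Proof.* Let $\pi=(x,f)$, and let $x^\dagger$ and $f^\dagger$ be best responses to $f$ and $x$ that are optimal from every state. Since $V^\pi\le V^{x^\dagger,f}$, the Bellman optimality equation gives $\max_aQ^\pi(s,a,f)\le V^{x^\dagger,f}(s)$. Likewise $\min_bQ^\pi(s,x,b)\ge V^{x,f^\dagger}(s)$. Averaging over $\sigma$ proves the first claim.

The functions $g^+(s)=\max_aQ^\pi(s,a,f)-V^\pi(s)$ and $g^-(s)=V^\pi(s)-\min_bQ^\pi(s,x,b)$ are nonnegative. By (2),

$$
V^{x^\dagger,f}(\rho)-V^\pi(\rho)\le\sum_j\gamma^jc_{\rho,\sigma}(j)\,\mathbb E_\sigma g^+\le\frac C{1-\gamma}\mathbb E_\sigma g^+.
$$

The same bound holds for $V^\pi(\rho)-V^{x,f^\dagger}(\rho)$ with $g^-$. Adding the two proves the second claim. ∎

## B Proof for Section 4

**[Proof sketch]** Lemma 3 compares the residual of a critic with its error, in both directions. Lemma 4 bounds the length of a sequence in which each $y^{\pi_i}$ is far from the bounded combinations of its predecessors.

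**Lemma 3 (Residual test).** *For every pair $\pi$ and critic $h$:*

*(a) $R(\pi,h)\le2A\sqrt C\,\|h-y^\pi\|_\nu$.*

*(b) $|G(\pi,h)-G(\pi)|\le\frac{2C}{1-\gamma}R(\pi,h)$ and $|J(\pi,h)-V^\pi(\rho)|\le\frac{C}{1-\gamma}R(\pi,h)$.*

*Proof.* Let $u=h-y^\pi$ and $\Delta(s)=\max_z|u(s,z)|$. The critic $y^\pi$ has zero residual, so

$$
h(s,z)-\sum_{s'}P(s'|s,z)q_h(s',\pi)=u(s,z)-\gamma\sum_{s'}P(s'|s,z)u(s',\pi).
$$

Let $e(s)$ be the largest absolute value of this expression over $z$, so that $R(\pi,h)=\mathbb E_\sigma e$. Let $\pi'$ be a deterministic pair that maximizes $(P\Delta)(s,z)$ at every $s$. The triangle inequality gives

$$
e\le\Delta+\gamma P_{\pi'}\Delta,\qquad \Delta\le e+\gamma P_{\pi'}\Delta. \tag{3}
$$

(a) There are $A^2$ joint actions, so $\|\Delta\|_\sigma\le A\|u\|_\nu$. Moreover,

$$
\sigma P_{\pi'}\Delta\le(\sigma P_{\pi'}\Delta^2)^{1/2}\le\sqrt C\,\|\Delta\|_\sigma.
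$$

Average the first inequality in (3) over $\sigma$ and use $C\ge1$.

(b) Iterating the second inequality in (3) gives $\Delta\le\sum_j\gamma^jP_{\pi'}^je$. Hence $\mathbb E_\mu\Delta\le\frac C{1-\gamma}R(\pi,h)$ for $\mu\in\{\rho,\sigma\}$. Both claims now follow from $|q_h(s,z)-Q^\pi(s,z)|\le\Delta(s)$. ∎

**Lemma 4 (League size).** *Let $v_1,\dots,v_k:\mathcal S\to[0,1]$, $y_i=Pv_i$ and $\xi>0$. Suppose that for every $i$,*

$$
\Big\|y_i-\sum_{j<i}w_jy_j\Big\|_\nu>\xi\quad\text{whenever }\|w\|_2\le1.
$$

*Then $k\le3\chi/\xi^2$.*

*Proof.* Let $\Gamma_i$ be the Gram matrix of $y_1,\dots,y_i$ in $L_2(\nu)$, with empty determinants equal to $1$. The Schur complement formula gives

$$
\frac{\det(I+\Gamma_i/\xi^2)}{\det(I+\Gamma_{i-1}/\xi^2)}
=1+\min_{w\in\mathbb R^{i-1}}\Big\{\xi^{-2}\Big\|y_i-\sum_{j<i}w_jy_j\Big\|_\nu^2+\|w\|_2^2\Big\}.
$$

For every $w$, one of the two terms in braces exceeds $1$. Thus $\det(I+\Gamma_k/\xi^2)\ge2^k$.

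Define $U:\mathbb R^k\to L_2(\sigma)$ by $Uw=\sum_iw_iv_i$. Then $\|U\|_{\mathrm{HS}}^2\le k$ and $\Gamma_k=(PU)^*(PU)$. Let $\lambda_1,\dots,\lambda_k$ be the singular values of $PU$. The trace norm of a product is at most the product of the Hilbert–Schmidt norms, so Lemma 1 gives $\sum_i\lambda_i\le\sqrt{\chi k}$. Using $\log(1+t^2)\le t$ for $t\ge0$,

$$
k\log2\le\sum_i\log(1+\lambda_i^2/\xi^2)\le\frac{\sqrt{\chi k}}{\xi}.
$$

Therefore $k\le\chi/(\xi\log2)^2\le3\chi/\xi^2$. ∎

Suppose that every member $\pi$ of a league satisfied $\min_wR(\pi,h_w)>\zeta$ when it was appended. Clipping cannot increase the distance to $y^\pi$, which takes values in $[0,1]$. By Lemma 3(a), the hypothesis of Lemma 4 then holds with $v_i=V^{\pi_i}$ and $\xi=\zeta/(2A\sqrt C)$. The size of such a league therefore satisfies

$$
k\le12A^2C\chi/\zeta^2. \tag{4}
$$

**[Proof for Theorem 1]** The bound on the league is (4). At termination, every residual $R(\pi,h_{w_\pi})$ is at most $\zeta$. By Lemma 3(b),

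$$
G(\hat\pi)\le\min_{\pi\in\Pi}G(\pi)+\frac{4C\zeta}{1-\gamma}.
$$

The two parts of Lemma 2 complete the proof. ∎

## C Proof for Section 5

**[Proof sketch]** The league depends on the data, so we prove concentration for all leagues of size at most $K$ at once. The population argument then applies with slightly different constants.

**Lemma 5 (Uniform estimation).** *With probability at least $1-\delta$, the following holds for every league of size at most $K$, every $\pi\in\Pi$ and every $\|w\|_2\le1$. The estimates $\hat R(\pi,w)$, $\hat G(\pi,w)$ and $\hat J(\pi,w)$ are within $\zeta$ of $R(\pi,h_w)$, $G(\pi,h_w)$ and $J(\pi,h_w)$, respectively.*

*Proof.* Imagine that $m$ independent rollouts are drawn in advance for every node, joint action, league position $i\le K$ and pair in $\Pi$. The algorithm reads only those for the pair it selects at position $i$. That selection does not depend on the rollouts at position $i$, so the law of the algorithm is unchanged. The estimates are now defined for all leagues.

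*Bias.* Fix a league, $\pi$ and $w$. Put $\beta=\sqrt{\log(2A^2)/(2m)}\le\zeta/12$. If $A^2$ centered variables are sub-Gaussian with variance proxy $1/(4m)$, their largest absolute value has mean at most $\beta$.

Given a node $s$, the error $\sum_iw_i(\hat y_i-y^{\pi_i})(s,z)$ has this variance proxy, by Hoeffding's lemma, independence and $\|w\|_2\le1$. Hence $\eta(s)=\max_z|\hat h_w-h_w|(s,z)$ lies in $[0,1]$ and has conditional mean at most $\beta$.

Let $e$ be as in Lemma 3, for the critic $h_w$. The $j$th summand of $\hat R$ differs from $e(s_j)$ by at most

$$
\eta(s_j)+\max_z\frac1m\sum_l\eta(s_{jzl})
+\max_z\Big|\frac1m\sum_lq_{h_w}(s_{jzl},\pi)-\sum_{s'}P(s'|s_j,z)q_{h_w}(s',\pi)\Big|.
$$

Given $s_j$, each inner average has $m$ independent terms in $[0,1]$. The three parts therefore have means at most $\beta$, $2\beta$ and $\beta$. The bias of $\hat R$ is at most $4\beta\le\zeta/3$. The biases of $\hat G$ and $\hat J$ are at most $2\beta$ and $\beta$.

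*Deviation.* Each estimate averages $n$ independent variables in $[0,1]$. It deviates from its mean by more than $\zeta/3$ with probability at most $2e^{-2n\zeta^2/9}$.

*Union bound.* The estimates and their targets are $2\sqrt K$-Lipschitz in $w$. Take a $\zeta/(12\sqrt K)$-net of the unit ball with at most $(36\sqrt K/\zeta)^K$ points. Passing to the net changes each error by at most $\zeta/3$. The total failure probability over leagues, pairs, net points and the three estimates is at most

$$
6(K+1)\,|\Pi|^{K+1}\,(36\sqrt K/\zeta)^K\,e^{-2n\zeta^2/9}\le\delta.
$$

The three contributions to the error add up to at most $\zeta$. ∎

**[Proof for Theorem 2]** Assume the event of Lemma 5. Any pair with $\hat R(\pi,w_\pi)>2\zeta$ has $\min_wR(\pi,h_w)>\zeta$. If such a pair remained when the league had $K$ members, appending it would contradict (4). So at termination $\hat R(\pi,w_\pi)\le2\zeta$, and hence $R(\pi,h_{w_\pi})\le3\zeta$, for all $\pi\in\Pi$.

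Lemmas 3(b) and 5 now give

$$
|\hat G(\pi,w_\pi)-G(\pi)|\le\frac{7C\zeta}{1-\gamma},\qquad
|\hat V^\pi-V^\pi(\rho)|\le\frac{4C\zeta}{1-\gamma}\le\epsilon.
$$

By Lemma 2 and the choice of $\hat\pi$,

$$
\mathrm{Gap}_\rho(\hat\pi)\le\frac C{1-\gamma}\Big(\epsilon_\Pi+\frac{14C\zeta}{1-\gamma}\Big)=\frac{C}{1-\gamma}\epsilon_\Pi+\epsilon.
$$

There are $O(nmA^2)$ nodes. Each receives at most $A^2Km$ rollouts, of expected length $1+1/(1-\gamma)$. The expected number of samples is $O(A^4Knm^2/(1-\gamma))$, which is the stated bound. ∎

**[Proof for Corollary 1]** The score of a log-linear policy has norm at most $2D$. Moving its parameter by a distance $t$ thus changes each action distribution by at most $2Dt$ in $\ell_1$. By (2), its value against any opponent changes by at most $2Dt/(1-\gamma)$.

Restricting both players to a $t$-net therefore raises $\epsilon_\Pi$ by at most $4Dt/(1-\gamma)$, and leaves at most $(1+2W/t)^{2d}$ pairs. Apply Theorem 2 with $t=\epsilon(1-\gamma)^2/(4CD)$. ∎

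## D Proof for Section 6

**[Proof sketch]** In each case we draw the game at random and compare the learner's observations with an experiment that does not depend on the secret. A lower bound on the average error gives the same bound for some fixed game.

Theorems 3 and 5 use one device for hiding information. A latent state has a visible *phase* and one of four hidden *types* in $\{\text{alive},\text{dead}\}\times\{+,-\}$. Rewards and latent transitions depend only on the latent state and the action.

An actual state is a phase together with an index in $[M]$, where $4$ divides $M$. For each phase, independently, $[M]$ is partitioned uniformly at random into four equal parts, one per type. Entering a latent state means moving to a uniform index in its part. In the *ideal experiment*, the latent process is the same, but every observed index is a fresh uniform element of $[M]$.

**Lemma 6 (Hidden types).** *If a learner without revisits sees at most $L$ states, the actual and ideal experiments can be coupled to agree with probability at least $1-3L^2/M$.*

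*Proof.* Generate each partition by a random bijection from $\{\text{types}\}\times[M/4]$ to $[M]$, revealed only when needed. Every visit draws a uniform element of $[M/4]$. Two such draws coincide with probability at most $2L^2/M$.

Otherwise, each visit reveals a uniform unused index, regardless of the type. This can be coupled with a uniform element of $[M]$, except with probability $L/M$ per visit. ∎

**[Proof for Theorem 3]**

*Construction.* Let $k$ be the largest integer with $g:=\gamma^{2k}\ge1/2$. From $1-\gamma\le\log(1/\gamma)\le(1-\gamma)/\gamma$ and $\gamma\ge0.99$, we obtain

$$
25\le\frac1{4(1-\gamma)}\le k\le\frac{\log2}{2(1-\gamma)}.
$$

Draw $\theta$ uniformly from $\mathcal A^k$. The phase $t$ advances cyclically through $1,\dots,2k$.

- In a phase $t\le k$, the reward is $0$. If the state is alive and the action is $\theta_t$, the type is unchanged. Otherwise the next state is dead, with a fresh uniform sign.
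- In a phase $t>k$, the reward is $1$ for sign $+$ and $0$ for sign $-$. Actions have no effect, and the type is unchanged while $t<2k$.
- After phase $2k$, an alive state becomes $(\text{alive},+)$. A dead state stays dead and receives a fresh uniform sign.

Let $\rho=\sigma$ be uniform over all states. The class consists of the $A^k$ policies $x_{\theta'}$, $\theta'\in\mathcal A^k$, that play $\theta'_t$ in phase $t\le k$. Each plays a fixed action in the other phases and is paired with a fixed min policy.

*Coefficients.* Starting from $\sigma$, the phase remains uniform. Given the phase, each index has probability at most $4/M$. Hence $c_{\sigma,\sigma}(j)\le4$. Every transition probability is at most $4/M$, so $C_\infty\le8k\le3/(1-\gamma)$.

*Optimality.* Subtract $1/2$ from the reward in phases $t>k$. This shifts the values of all policies equally, and we call the resulting values *centered*. A full payout period is worth $\pm u$ at its start, where $u=(1-\gamma^k)/2$. Under $x_\theta$, the centered value of $(\text{alive},\pm)$ at phase $k+1$ is

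$$
\pm u+\frac{g}{1-g}\,u\ \ge\ 0.
$$

At an alive state in a phase $t\le k$, the correct action thus has nonnegative centered value, while every other action has centered value $0$. Actions are irrelevant elsewhere. So $x_\theta$ is greedy for its own values and is optimal at every state. In particular, $\epsilon_\Pi=0$.

From $\sigma$, the current cycle contributes zero by symmetry of the sign. With probability $1/2$ the state is alive. In that case every later cycle pays $+u$ under $x_\theta$, and the first of these payouts starts within $3k$ steps. Maximality of $k$ gives $\gamma^k<0.715$, so $u>0.142$. The centered optimal value is therefore at least

$$
\frac12\,g^{3/2}\,\frac{u}{1-g}\ \ge\ 2^{-3/2}u\ >\ \frac1{20}.
$$

*Indistinguishability.* Suppose the learner takes at most $N\le A^k/2$ samples. Append one episode that runs $\hat x$ from $\rho$ and stops after each step with probability $1-\gamma$. Its length $T$ has mean $1/(1-\gamma)$. Its last centered reward has mean equal to the expected centered value of $\hat x$.

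Consider the ideal experiment. Call a complete pass through phases $1,\dots,k$ within an episode an *attempt*. Until some attempt equals $\theta$, the sign of each payout period is a fair coin, independent of $\theta$ and all earlier observations. There are two cases.

- In the first cycle of an episode, the sign is the initial sign or a resampled one. Neither has influenced any observation, and whether resampling occurs does not depend on the sign.
- In a later cycle, the preceding attempt contained a wrong action, so the sign was resampled.

Until an attempt equals $\theta$, the ideal experiment can therefore be coupled with a *null* experiment in which all payout signs are independent fair coins. In the null experiment, the last centered reward has mean zero and the attempts are independent of $\theta$. There are at most $(N+T)/k$ attempts, so one of them succeeds with probability at most

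$$
\frac{N+1/(1-\gamma)}{kA^k}\le\frac1{50}+4\cdot2^{-25}.
$$

Apply Lemma 6 conditionally on $T$. Since $\mathbb E T^2<\infty$, we can choose $M$ so that the two couplings fail with total probability at most $1/40$. Centered rewards lie in an interval of length $1$. The expected centered value of $\hat x$ is thus at most $1/40$, and its expected error is at least $1/20-1/40=1/40$. ∎

**[Proof for Theorem 4]** The states are $[M]\cup\{\text{win},\text{lose}\}$. The last two are absorbing. The reward is $1$ at win and $0$ elsewhere. Let $\rho=\sigma$ put mass $1/3$ on each absorbing state and spread mass $1/3$ uniformly over $[M]$.

Draw $\theta\in\{0,1\}$ and labels $\ell(s)\in\{\text{win},\text{lose}\}$ for $s\in[M]$, all independently and uniformly. At $s\in[M]$, if either player chooses $\theta$, the next state is win or lose with equal probability. If both choose $1-\theta$, the next state is $\ell(s)$. Thus $C_\infty\le3$.

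The pair in which both players always choose $\theta$ is an equilibrium, because unilateral deviations have no effect. Let $\Pi$ contain the two candidates for this pair. At $s\in[M]$ the value is $\gamma/2$. If $\ell(s)=\text{lose}$, the min player can play $1-\theta$ and make $\hat x$ lose $\frac\gamma2\hat x(1-\theta|s)$.

Let $N\le\sqrt M/4$ bound the number of samples, and draw the first $N$ restart states in advance. With probability at least $1-N^2/(2M)\ge31/32$, no element of $[M]$ repeats. Condition on such draws. Each observed transition out of $[M]$ is then a fresh fair coin, whatever the actions and $\theta$.

For a state $s$ that was not drawn, $\hat x$, $\theta$ and $\ell(s)$ are therefore independent, and the expected loss at $s$ is at least $\gamma/8$. At least three quarters of $[M]$ was not drawn, and losses at all other states are nonnegative. The expected error is at least

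$$
\frac{31}{32}\cdot\frac13\cdot\frac34\cdot\frac\gamma8\ \ge\ \frac\gamma{40}.
$$

This is the stated bound. ∎

**[Proof for Theorem 5]**

*Lower bound.* Let $k=\lfloor\sqrt H\rfloor-1$. Place $k$ cycles in series, each with $k$ decision steps and one payout step. Each cycle has its own uniform secret in $\{0,1\}^k$. Types evolve as in Theorem 3, so an alive state enters the next cycle with sign $+$.

Cycle $j$ pays $2^{-j-1}$ for sign $+$ and $0$ otherwise. In one final step, an alive state receives a bonus of $1/2$ with probability $2^{-k-1}$. Pad to horizon $H$ with zero rewards, and let every $\sigma_t$ be uniform. Then $C_\infty\le4$ and the total reward lies in $[0,1]$. Let $\Pi$ consist of the $2^{k^2}$ fixed action sequences.

Center the payout of cycle $j$ to $\pm2^{-j-2}$. Under the secret sequence, the centered value of $(\text{alive},-)$ at that payout is

$$
-2^{-j-2}+\sum_{i=j+1}^k2^{-i-2}+2^{-k-2}=0.
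$$

The value for sign $+$ is positive, and a wrong action has value $0$. So the secret sequence is optimal at every state. Its centered value from $\sigma_1$ is $\frac12\cdot2^{-3}=1/16$.

Suppose the learner uses $N$ episodes, and append one episode of its output. As before, the ideal experiment agrees with a null experiment of fair signs and no bonus, until an attempt succeeds or a bonus is paid. This has probability at most $(N+1)(k+1)2^{-k}$. If that quantity is at most $1/64$, choose $M$ so that Lemma 6 contributes at most another $1/64$. The expected suboptimality is then at least $1/16-1/32=1/32$. Smaller error therefore requires $N=2^{\Omega(\sqrt H)}$.

*Upper bound.* We run PSDP on blocks of steps, using importance sampling within each block. Divide the horizon into $B=\lceil H/k\rceil$ blocks of length at most

$$
k=\min\Big\{H,\ \Big\lceil\sqrt{H\log(2C_\infty)/\log A}\,\Big\rceil\Big\},
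$$

and process them from last to first.

For a block starting at step $t$, restart from $\sigma_t$, act uniformly within the block, and then follow the policy already built for the later blocks. For each $\pi\in\Pi$, estimate by importance weighting the value of using $\pi$ in this block. The weighted return lies in $[0,A^k]$ and has second moment at most $A^k$. By Bernstein's inequality, $O(A^k\xi^{-2}\log(2B|\Pi|/\delta))$ episodes per block make all estimates $\xi$-accurate with probability $1-\delta$. Use an empirical maximizer in the block.

Let $e_i$ be the suboptimality of the resulting policy from the restart distribution of block $i$, with $e_{B+1}=0$. Suboptimality is nonnegative at every state, and the state entering block $i+1$ has density at most $C_\infty$ relative to that block's restart distribution. Using the optimal policy in block $i$ would therefore lose at most $C_\infty e_{i+1}$. That policy belongs to $\Pi$, so

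$$
e_i\le2\xi+C_\infty e_{i+1},\qquad\text{and hence}\qquad e_1\le2\xi(2C_\infty)^{B-1}.
$$

Set $\xi=\epsilon(2C_\infty)^{1-B}/2$. With $\Lambda=\sqrt{H\log A\,\log(2C_\infty)}$, our choice of $k$ gives $A^k\le Ae^{\Lambda}$ and $B\le(2C_\infty)^{B-1}\le e^\Lambda$. Summing over the blocks yields the stated number of episodes. ∎
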